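# How Many Steering Policies Does a Target Set Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stochastic game with a $k$-dimensional average reward and a recurrent state. The agent approaches a target set by selecting one policy from a fixed library at each return to that state. Mannor and Shimkin (2004) showed that $O(\varepsilon^{-k})$ stationary policies suffice for precision $\varepsilon$. We determine how small the library can be. In the worst case its size has order $\varepsilon^{-(k-1)}$ under deterministic selection, and $\varepsilon^{-(k-1)/2}$ under random selection among stationary policies. Under random selection among policies with memory, the order falls to $\log^{k-1}(1/\varepsilon)$, even though every steering direction has a stationary optimal policy.

We then consider individual targets. For a compact convex semialgebraic target, under a nondegeneracy condition, the order of the smallest library is exactly one of
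$$1,\quad \log^*(1/\varepsilon),\quad \log(1/\varepsilon),\quad \log^2(1/\varepsilon),\quad\ldots,\quad \log^{k-1}(1/\varepsilon),$$
where $\log^*$ is the iterated logarithm. A geometric criterion identifies the order, and all of these orders occur in a single two-state game. The selection probabilities can be learned without a model.

## 1. Introduction

An agent with several objectives can often meet them by alternating between controllers that were prepared in advance. Each controller has to be designed and stored, and a learning agent also has to try it. It is therefore natural to ask how many are required. We study this question when the environment contains an adversary and the long-run average reward vector must converge to a target set.

The underlying theory is that of approachability, due to Blackwell (1956) and extended to stochastic games with a recurrent state by Shimkin and Shwartz (1993). At each return to that state the agent finds the direction from its average reward to the target. Until the next return, it follows a stationary policy that is optimal in that direction. This rule may call for infinitely many policies.

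Mannor and Shimkin (2004) replaced them by a grid of $O(\varepsilon^{-k})$ policies, at the price of an error $\varepsilon$. They also gave a bandit algorithm for choosing among pre-programmed policies, and proposed reducing the number of steering directions as a topic for further work. Kalathil et al. (2017) noted that this number may be impractically large. Their algorithm for Stackelberg games, like the episodic algorithms of Yu et al. (2021), recomputes its policy as the direction changes. Lehrer and Solan (2009) bound a different resource, the memory of the entire approaching strategy in a repeated game. The smallest possible library does not appear to have been studied.

A simple example shows why a grid may be wasteful. Suppose that steering in a given direction requires tossing a coin of bias $p$ at every stage of a cycle whose length is random. If the library contains only coins of bias $p\pm\delta$, either of them loses order $\delta$. Choosing secretly between them makes the first toss correct. Successive tosses are then positively correlated, which the adversary can exploit, so a loss of order $\delta^2$ remains.

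Now let the library consist of $L+1$ urns. Urn $j$ holds $j$ heads and $L-j$ tails, and is sampled without replacement. No urn behaves like the required coin. But if $j$ is drawn from the binomial distribution, the first $L$ outcomes have exactly the right law, whatever $p$ is. Cycle lengths have exponential tails, so $L$ of order $\log(1/\varepsilon)$ suffices.

Our analysis draws on two further lines of work. The first is the approximation of convex trade-off surfaces, where the exponent $(k-1)/2$ is classical (Dudley, 1974; Bronshteyn and Ivanov, 1975). The corresponding libraries in multi-objective decision processes are called convex coverage sets (Roijers et al., 2013). Without an adversary they can be taken finite.

The second is sufficiency and simulation. The urn representation of an exchangeable sequence is standard (Diaconis and Freedman, 1980), and Hayashi and Tan (2018) study approximate sufficient statistics for regular parametric families. We need exponentially small errors for families that may be singular and may touch the boundary of the simplex. For this we combine resolution of singularities with the idea of a Bernoulli factory for analytic functions (Keane and O'Brien, 1994; Nacu and Peres, 2005).

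We obtain two main results. Theorem 16 gives the three worst-case orders stated in the abstract. Theorem 14 gives the order for an individual target. It depends on the set of policies that are optimal in the directions where the target leaves no slack. If this set has dimension $d\ge1$, the order is $\log^d(1/\varepsilon)$. If it is finite, then either a finite library approaches the target exactly, or the order is $\log^*(1/\varepsilon)$.

Section 2 defines the model, and Section 3 collects preliminary facts. Sections 4–6 construct the libraries, and Section 7 proves the lower bounds. Section 8 treats learning. Examples follow in Section 9.

## 2. Multi-Criterion Games with a Policy Library

In this section we define the game, the library sizes, and the scalar games used in the analysis.

### 2.1 Model Definition

The agent P1 and the adversary P2 have finite action sets $\mathcal A$ and $\mathcal B$. The state space $\mathcal S$ is finite and the transition law is $P(s'|s,a,b)$. The reward is $m(s,a,b)\in\mathbb R^k$, where $k\ge2$ and $\|m\|\le1$. The players move simultaneously and observe past states and actions. We write $m_t$ for the reward at stage $t$, and $\hat m_n$ for the average of the first $n$ rewards.

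Play starts at a reference state $s^*$. Let $\tau=\min\{t>0:s_t=s^*\}$.

**Assumption 1 (Recurrence)** *There is $\Lambda<\infty$ such that $\mathbb E\tau^2\le\Lambda$ for every initial state and every pair of policies.*

This assumption is in force throughout. The letters $c,C$ denote positive constants that may depend on the game and the target, but not on $\varepsilon$. Applying Markov's inequality on successive intervals gives, uniformly over policies,
$$\mathbb P(\tau>L)\le Ce^{-cL}.\tag{1}$$

### 2.2 P1's Objective

P1 *approaches* a closed set $T$ if $\operatorname{dist}(\hat m_n,T)\to0$ almost surely against every policy of P2. The closed $\varepsilon$-neighborhood of $T$ is denoted by $T^\varepsilon$.

A *cycle policy* prescribes P1's mixed actions from $s^*$ until the next return, as a function of the history of that cycle. A *library* is a finite set of cycle policies. At each visit to $s^*$, P1 selects a member of the library and runs it for one cycle. The selection is *deterministic* if it is a function of past states and actions. It is *randomized* if it may also use private coins.

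**Definition 1** *The following numbers are the least sizes of a library with which P1 can approach $T^\varepsilon$:*

1. *$J_{\rm det}(\varepsilon)$, for deterministic selection and arbitrary members.*
2. *$J_{\rm stat}(\varepsilon)$, for randomized selection and stationary members.*
3. *$J(\varepsilon)$, for randomized selection and arbitrary members.*

A *mixture* is a probability distribution on the library. By Kuhn's theorem, it is equivalent to a single cycle policy.

### 2.3 The Projected Scalar Game

Let $v(u)$ be the value of the average reward game with scalar reward $u\cdot m$. This function is 1-Lipschitz. Under Assumption 1, there is a function $h_u$ with $h_u(s^*)=0$ such that each of the matrix games
$$Q^u_s(a,b)=u\cdot m(s,a,b)-v(u)+\sum_{s'}P(s'|s,a,b)h_u(s')-h_u(s)$$
has value zero. These equations determine $v(u)$ and $h_u$ uniquely. Here $h_u$ is the value of the game with reward $u\cdot m-v(u)$ stopped at $\tau$, so it is continuous in $u$ (see Filar and Vrieze, 1996).

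For a unit vector $u$, a cycle policy $\pi$, and a policy $\sigma$ of P2, put
$$G_u(\pi,\sigma)=\mathbb E\sum_{t<\tau}\big(u\cdot m_t-v(u)\big)=\mathbb E\sum_{t<\tau}Q^u_{s_t}(a_t,b_t).\tag{2}$$
The second equality follows by telescoping. The *loss* of $\pi$ in direction $u$ is
$$\ell_u(\pi)=-\inf_\sigma G_u(\pi,\sigma)\ge0 .$$

A stationary policy $f=(f_s)$ is *$u$-optimal* if each $f_s$ is optimal in $Q^u_s$. Such a policy has zero loss. Let $\mathcal O$ be the compact set of pairs $(u,f)$ with $\|u\|=1$ and $f$ $u$-optimal. We write $f'$ for the restriction of $f$ to $\mathcal S'=\mathcal S\setminus\{s^*\}$, and measure distances between stationary policies in the maximum norm.

## 3. Preliminaries

We first express the adequacy of a library in terms of losses, and then list the geometric facts that we use.

### 3.1 Approachability with a Library

For $x\notin T$, let $C_x$ be a nearest point of $T$, and let $u_x$ be the unit vector from $x$ toward $C_x$.

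**Theorem 2 (Shimkin and Shwartz, 1993)** *Suppose that for each $x\notin T$ a cycle policy $\pi(x)$ guarantees $\mathbb E\sum_{t<\tau}u_x\cdot(m_t-C_x)\ge0$. Then P1 approaches $T$ by using $\pi(\hat m_n)$ in each cycle that starts with $\hat m_n\notin T$, and any policy in the other cycles.*

The hypothesis is equivalent to the *steering condition*
$$v(u_x)\ge u_x\cdot C_x\qquad\text{for all }x\notin T.\tag{3}$$
For compact convex $T$, define the *slack* in a unit direction $u$ by
$$\gamma(u)=v(u)-\min_{y\in T}u\cdot y .$$
Such a set is approachable exactly when $\gamma\ge0$ (Shimkin and Shwartz, 1993). We call $u$ *tight* if $\gamma(u)=0$.

**Proposition 3** *Let $T$ satisfy (3), and fix a library.*

*(i) Randomized selection approaches $T^\varepsilon$ if, for every $x\notin T$, some mixture $\lambda$ satisfies*
$$\ell_{u_x}(\lambda)\le\varepsilon+v(u_x)-u_x\cdot C_x.\tag{4}$$
*For compact convex $T$, the right side equals $\varepsilon+\gamma(u_x)$.*

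*(ii) If $T$ is compact and convex and randomized selection approaches $T^\varepsilon$, then for every unit vector $u$ some mixture satisfies $\ell_u(\lambda)\le\Lambda(\varepsilon+\gamma(u))$.*

*Both statements hold for deterministic selection, with members in place of mixtures.*

**Proof** For $x\notin T^\varepsilon$, a nearest point of $T^\varepsilon$ is $y=C_x-\varepsilon u_x$. Since $\mathbb E\tau\ge1$,
$$\mathbb E\sum_{t<\tau}u_x\cdot(m_t-y)=G_{u_x}(\lambda,\sigma)+\big(\varepsilon+v(u_x)-u_x\cdot C_x\big)\mathbb E\tau\ge0 .$$
Theorem 2 gives (i).

For (ii), put $z=\min_{y\in T}u\cdot y-\varepsilon$ and
$$W(\pi,\sigma)=\mathbb E\sum_{t<\tau}(u\cdot m_t-z)=G_u(\pi,\sigma)+(\varepsilon+\gamma(u))\mathbb E\tau .$$
It suffices to find a mixture with $\inf_\sigma W\ge0$. Suppose there is none. The vectors $(W(\pi_j,\sigma))_j$, indexed by the members $\pi_j$, form a bounded convex set as $\sigma$ varies. By the minimax theorem, there are $\sigma$ and $\beta>0$ with $W(\pi_j,\sigma)\le-\beta$ for all $j$.

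Let P2 use $\sigma$ in every cycle. The strong law for martingale differences with bounded variances gives $\limsup u\cdot\hat m_n\le z-\beta/\Lambda$ along the return times. Thus $T^\varepsilon$ is not approached. Under deterministic selection P2 knows the selected member, and the same argument applies with a separate reply to each member. ∎

### 3.2 Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. By the Tarski–Seidenberg theorem, $v$, $h_u$ and $\mathcal O$ are semialgebraic, and so is $\gamma$ when $T$ is. The following facts are standard (Bochnak et al., 1998).

- **(S1)** Closures and semialgebraic images do not increase dimension. A semialgebraic correspondence with nonempty values has a semialgebraic selection. A semialgebraic set of dimension $d$ has a projection on $d$ of the coordinates that contains a box.
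- **(S2)** If $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_2=0$ wherever $g_1=0$, then $|g_2|^p\le C|g_1|$ for some integer $p\ge1$.
- **(S3)** A semialgebraic function of $\delta>0$ either vanishes near $0$ or is asymptotic to a nonzero multiple of a power of $\delta$.

We also use resolution of singularities in the following form (Bierstone and Milman, 1988, Theorem 0.1 and Corollary 4.9).

- **(S4)** A compact semialgebraic set of dimension $d$ is the analytic image of a compact real analytic manifold of dimension $d$. In particular, it can be covered by $O(\delta^{-d})$ balls of radius $\delta$.
- **(S5)** Let $g$ be analytic and not identically zero on a compact connected analytic manifold. There is an analytic surjection from a compact analytic manifold of the same dimension under which the pullback of $g$ is locally a monomial times a nonvanishing analytic function.

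By (S1), we may fix a compact semialgebraic set $F^*$ of stationary policies, of dimension at most $k-1$, that contains a $u$-optimal policy for every unit vector $u$.

## 4. Libraries of Stationary Policies

This section shows that random selection turns a first-order rounding error into a second-order one.

**Lemma 4** *The loss $\ell_u(f)$ of a stationary policy is Lipschitz in $(u,f)$. If $\lambda$ is a mixture of stationary policies $f^j$ with barycenter $f$, then for every stationary $f^0$,*
$$\ell_u(\lambda)\le\ell_u(f)+C\sum_j\lambda_j\|f^j-f^0\|^2 .$$

**Proof** The function $G_u$ is $2\Lambda$-Lipschitz in $u$. Now fix $u$ and $\sigma$, and allow P1 a different stationary rule at each stage. The contribution of stage $t$ to the first sum in (2) is affine in each of the first $t+1$ rules. By (1), it is bounded by $Ce^{-ct}$.

Each rule ranges over a fixed polytope, so the first and mixed second derivatives in the rules are also bounded by $Ce^{-ct}$. Set all the rules equal and sum over $t$. Since $\sum_t(t+1)^2e^{-ct}<\infty$, the function $f\mapsto G_u(f,\sigma)$ has first and second derivatives bounded uniformly in $u$ and $\sigma$.

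In the Taylor expansion at the barycenter, the linear terms cancel. The variance of the $f^j$ is at most their second moment about $f^0$, which gives the claim. ∎

**Proposition 5** *If $T$ satisfies (3), then $J_{\rm det}(\varepsilon)=O(\varepsilon^{-(k-1)})$ and $J_{\rm stat}(\varepsilon)=O(\varepsilon^{-(k-1)/2})$.*

**Proof** For the first bound, take optimal policies for a $c\varepsilon$-net of the unit sphere. This is the construction of Mannor and Shimkin (2004).

For the second, cover $F^*$ by $O(\delta^{-(k-1)})$ cubes of side $\delta=c\sqrt\varepsilon$. Each cube meets the set of stationary policies in a polytope with a bounded number of vertices. Put all these vertices in the library. Every $f\in F^*$ is a barycenter of members within distance $\delta$ of it.

In both cases Lemma 4 gives loss at most $\varepsilon$ in every direction, and Proposition 3 applies. ∎

## 5. The Urn Library

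We now extend the urn example to arbitrary games. A separate urn for each state would give a power of $\log(1/\varepsilon)$ that grows with the numbers of states and actions. The construction below needs only $k-1$ urns.

Let $X=\mathcal A^{\mathcal S'}$. An action $a_0$ and a law $\mu$ on $X^L$ define a *tape policy*. It privately draws $(\xi_1,\ldots,\xi_L)\sim\mu$ and plays $a_0$ at $s^*$. At stage $t\le L$ of the cycle it plays $\xi_t(s_t)$, and afterwards it plays a fixed action. Mixing tape policies amounts to mixing their laws.

For stationary $f$, let $q(f')=\bigotimes_{s\in\mathcal S'}f_s$, an element of the simplex $\Delta(X)$. If $a_0\sim f_{s^*}$ is independent of the tape, the resulting policy $\pi$ satisfies
$$\ell_u(\pi)\le\ell_u(f)+C\Big(\big\|\mu-q(f')^{\otimes L}\big\|_{\rm TV}+e^{-cL}\Big).\tag{5}$$
Indeed, conditionally on the tape we have $|G_u|\le2\Lambda$. The tape law $q(f')^{\otimes L}$ reproduces $f$ through stage $L$, and (1) bounds the rest. Offering every choice of $a_0$ multiplies the library size by $|\mathcal A|$.

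**Proposition 6** *Let $Y\subset\Delta(X)$ be compact and semialgebraic, of dimension at most $d$. For every $L\ge1$ there are at most $C_YL^d$ laws on $X^L$ such that, for each $q\in Y$, some mixture of them is within total variation distance $e^{-L}$ of $q^{\otimes L}$.*

**Proof** The claim is immediate for finite $Y$, so assume that $\dim Y=d\ge1$.

Parametrize $Y$ by (S4). On each component, apply (S5) to the product of those coordinates that are not identically zero. An analytic factor of a monomial times a unit is again of that form. Thus $Y$ is the image of a compact manifold under a map $\varphi$ whose coordinates, in a chart centered at any given point, are either zero or of the form
$$\varphi_\xi(x)=x^{\alpha}\sum_{\beta\in\mathbb N^d}w_\beta x^\beta,\qquad w_0\ne0 .$$
Here $\alpha$ and $w$ depend on $\xi$. Since $\varphi_\xi\ge0$, all entries of $\alpha$ are even and $w_0>0$.

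Rescale each chart so that it contains $[-1,1]^d$ and
$$\sum_{\beta\ne0}|w_\beta|\le w_0 .\tag{6}$$
Finitely many of the cubes $(-\frac12,\frac12)^d$ cover the manifold. Changing the signs of coordinates preserves the form above. It therefore suffices to treat one map $\varphi$ on $[0,\frac12]^d$.

Define $\kappa(\xi|\nu)$ by
$$\varphi_\xi(x)\prod_{i=1}^d(1-x_i)^{-1}=\sum_{\nu\in\mathbb N^d}\kappa(\xi|\nu)x^\nu .$$
Each coefficient is either zero or equal to $\sum_{\beta\le\nu-\alpha}w_\beta$, which is nonnegative by (6). Since $\sum_\xi\varphi_\xi=1$, we also have $\sum_\xi\kappa(\xi|\nu)=1$. Hence
$$\varphi_\xi(x)=\sum_\nu\kappa(\xi|\nu)\prod_i(1-x_i)x_i^{\nu_i}.$$
In words, a symbol with law $\varphi(x)$ is obtained by drawing $d$ independent geometric variables and passing them through a kernel that does not depend on $x$.

Generate $L$ symbols in this way from vectors $\nu^1,\ldots,\nu^L$, and let $n=\sum_t\nu^t$. The probability of the array is $\prod_i(1-x_i)^Lx_i^{n_i}$. Given $n$, the array is therefore uniform. So the conditional law $\mu_n$ of the symbols, described in Figure 1, does not depend on $x$, and $\varphi(x)^{\otimes L}$ is a mixture of the laws $\mu_n$.

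For $x_i\le\frac12$ we have $\mathbb E(3/2)^{\nu_i}\le2$. Hence $\mathbb P(\max_in_i>DL)\le d\,2^L(2/3)^{DL}$, which is at most $e^{-L}$ for a suitable constant $D$. Keep the $(DL+1)^d$ laws with $\max_in_i\le DL$. ∎

> Input: a length $L$, a kernel $\kappa$, and counts $n_1,\ldots,n_d$.
>
> 1. For each $i$ independently, draw $(\nu^1_i,\ldots,\nu^L_i)$ uniformly among the nonnegative integer vectors with sum $n_i$.
> 2. For each $t\le L$ independently, draw $\xi_t\sim\kappa(\cdot|\nu^t)$.

Figure 1: The tape of an urn policy.

**Theorem 7** *If $T$ satisfies (3), then $J(\varepsilon)=O(\log^{k-1}(1/\varepsilon))$. The same library serves all such targets.*

**Proof** Apply Proposition 6 to $\{q(f'):f\in F^*\}$ with $L=\lceil C\log(1/\varepsilon)\rceil$. By (5), every direction has a mixture of loss at most $\varepsilon$. Now use Proposition 3. ∎

## 6. Libraries for a Given Target

A particular target requires high precision only near its tight directions. In this section and the next, $T$ is compact, convex, semialgebraic and approachable.

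**Definition 8** *The* critical set *of $T$ is*
$$V=\{f':(u,f)\in\mathcal O,\ \gamma(u)=0\}.$$
*The target is* sharp *if $V$ is empty, or if $V$ is finite and $\gamma(u)\ge c\operatorname{dist}(f',V)$ on $\mathcal O$ for some $c>0$.*

The set $V$ is compact and semialgebraic. The next lemma shows that a constant factor in library size buys any fixed order of accuracy near such a set.

**Lemma 9** *Let $Y$ be nonempty and as in Proposition 6, and fix an integer $r\ge1$. For every $L$ there are at most $C_{Y,r}L^d$ laws on $X^L$ with the following property. If $q\in\Delta(X)$ is at maximum-norm distance $\eta$ from $Y$, some mixture of these laws is within total variation distance*
$$e^{-L}+\big(2|X|L\sqrt\eta\big)^r$$
*of $q^{\otimes L}$.*

**Proof** Let $Y^+$ consist of the conditional laws $q_1(\cdot|E)$, where $q_1\in Y$, $E\subset X$ and $q_1(E)\ge\frac12$. It contains $Y$ and is compact and semialgebraic, of dimension at most $d$.

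Put $\theta=2|X|\sqrt\eta$. We may assume $\theta\le1$, since otherwise the bound is trivial. Take $q_1\in Y$ nearest to $q$, and let $E=\{\xi:q_1(\xi)\ge\sqrt\eta\}$. Then $q_1(E)\ge1-|X|\sqrt\eta\ge\frac12$, so $q_0=q_1(\cdot|E)$ belongs to $Y^+$. On $E$,
$$q\ge(1-\sqrt\eta)\,q_1\ge(1-\theta)\,q_0 .$$
Consequently $q=(1-\theta)q_0+\theta g$ for some $g\in\Delta(X)$.

A tape with law $q^{\otimes L}$ is thus obtained from one with law $q_0^{\otimes L}$ by overwriting each position, independently with probability $\theta$, by a symbol drawn from $g$. Given the word formed by the new symbols, their positions form a uniform subset of the appropriate size. The word has length at least $r$ with probability at most $(L\theta)^r$.

For each law supplied by Proposition 6 for $Y^+$, and each word of length at most $\min(r-1,L)$, take the law obtained by overwriting a uniform set of positions with that word. The number of words is bounded independently of $L$, and these laws have the required property. ∎

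Recall that $\log^*z$ is the number of times the logarithm must be applied to $z$ to obtain a number at most $1$.

**Theorem 10**

*(i) If $T$ is sharp, a finite library of stationary policies approaches $T$ itself under randomized selection.*

*(ii) If $V$ is finite, then $J(\varepsilon)=O(\log^*(1/\varepsilon))$.*

*(iii) If $\dim V=d\ge1$, then $J(\varepsilon)=O(\log^d(1/\varepsilon))$.*

**Proof** We verify (4). By Lemma 4, the directions whose slack exceeds a given positive constant are served by a fixed finite net of stationary policies. This settles the case of empty $V$.

For (i), take $\rho>0$ smaller than every positive coordinate of every point of $V$. For each $z\in V$, include $z$ and the vertices of the polytope of restrictions within distance $\rho$ of $z$. Combine each of these with every pure action at $s^*$.

Let $(u,f)\in\mathcal O$, and suppose that $\delta=\operatorname{dist}(f',V)=\|f'-z\|$ lies in $(0,\rho)$. The point $z+(\rho/\delta)(f'-z)$ belongs to the polytope. Thus $f'$ is the barycenter of a mixture that gives weight $1-\delta/\rho$ to $z$ and the remaining weight to the vertices. Draw the action at $s^*$ independently from $f_{s^*}$. Lemma 4 bounds the loss by $C\delta\rho$, which is at most $\gamma(u)$ if $\rho$ is small. If $\delta=0$, the loss is zero. If $\delta\ge\rho$, sharpness bounds the slack from below, and a fixed net suffices.

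For (ii) and (iii), let $d=\dim V$, and let $\eta=\eta(f)$ be the distance from $q(f')$ to $q(V)$. By (S2),
$$\eta(f)^p\le C\gamma(u)\qquad\text{on }\mathcal O .\tag{7}$$
Apply Lemma 9 with $r=4(p+1)$, and then (5). For each $L$ we obtain a library $\mathcal L(L)$ of size $O(L^d)$ with the following property. Whenever $(u,f)\in\mathcal O$ and $\eta\le(2|X|L)^{-4}$, some mixture satisfies
$$\ell_u\le C_1\big(e^{-c_1L}+\eta^{p+1}\big).\tag{8}$$
By (7), there is $\bar\eta>0$ such that $2C_1\eta^{p+1}\le\gamma(u)$ whenever $\eta\le\bar\eta$. Define
$$L_1=\Big\lceil\frac{\log(C_1/\varepsilon)}{c_1}\Big\rceil,\qquad \eta_i=(2|X|L_i)^{-4},\qquad L_{i+1}=\Big\lceil\frac{(p+1)\log(1/\eta_i)}{c_1}\Big\rceil .$$
Choose a constant $\bar L$ such that $L_i>\bar L$ implies both $\eta_i\le\bar\eta$ and $L_{i+1}\le C\log L_i\le L_i/2$. For small $\varepsilon$, let $I\ge1$ be the first index with $L_{I+1}\le\bar L$. Then $I=O(\log^*(1/\varepsilon))$, and $\eta_I$ is bounded below by a positive constant.

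There are three cases.

1. If $\eta\le\eta_1$, the library $\mathcal L(L_1)$ gives loss at most $\varepsilon+\gamma(u)$.
2. If $\eta_i\le\eta\le\eta_{i+1}$ with $i<I$, then $e^{-c_1L_{i+1}}\le\eta^{p+1}$. By (8), $\mathcal L(L_{i+1})$ gives loss at most $\gamma(u)$.
3. If $\eta\ge\eta_I$, then (7) bounds the slack from below, and a fixed net suffices.

The total size is $O(1+\sum_{i\le I}L_i^d)$. This is $O(I)$ for $d=0$ and $O(L_1^d)$ for $d\ge1$. ∎

## 7. Lower Bounds

We now show that Theorem 10 is exact when P2 can exploit every departure from optimal play.

A matrix game $Q$ is *nondegenerate* if it has optimal mixed actions $f,g$, with supports $A_0,B_0$ of equal size, such that:

1. Every action outside these supports is a strictly suboptimal reply to the opponent's optimal mixed action.
2. The matrix $\begin{pmatrix}Q_{A_0B_0}&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix}$ is invertible.

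This is the generic case, in which both optimal mixed actions are unique (Bohnenblust et al., 1950). It persists under small perturbations, with the same supports and with $f,g$ varying smoothly.

**Definition 11** *The target $T$ is* nondegenerate *if all transition probabilities of the game are positive, and $Q_s^u$ is nondegenerate for every state $s$ and every tight direction $u$.*

Assume this, and fix a tight direction $u_0$. On a small closed spherical cap $\Omega$ about $u_0$, let $f^u,g^u$ be the optimal stationary policies. For each $s$, fix an action $b_s$ in the support of $g_s^{u_0}$.

Consider a word $w=((s_1,a_1),\ldots,(s_t,a_t))$ with all $s_i\in\mathcal S'$. Let $[\pi](w)$ be the probability that $\pi$ plays $a_1,\ldots,a_t$ at stages $1,\ldots,t$ when it is presented with the states $s^*,s_1,\ldots,s_t$ and the replies $b_s$. The action at stage $0$ is summed out. This quantity is linear under mixing and does not depend on $u$.

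**Lemma 12** *There is a constant $K\ge1$ such that, for all $u\in\Omega$, all cycle policies $\pi$, and all words $w$ of length $t$,*
$$\Big|[\pi](w)-\prod_{i=1}^tf^u_{s_i}(a_i)\Big|\le K^t\,\ell_u(\pi).$$

**Proof** We first show that, uniformly on $\Omega$,
$$\min_bQ_s^u(x,b)\le-c\|x-f^u_s\|\qquad\text{for all }x\in\Delta(\mathcal A).\tag{9}$$
Write the left side as $-\eta$, where $\eta\ge0$. Then $-\eta\le Q^u_s(x,g^u_s)\le0$. Strict suboptimality implies that $x$ has mass $O(\eta)$ outside $A_0$. Since $g_s^u$ is bounded below on $B_0$, we also have $|Q_s^u(x,b)|=O(\eta)$ for $b\in B_0$. Thus the restriction of $x$ to $A_0$ solves, up to $O(\eta)$, the invertible linear system that determines $f^u_s$. This proves (9).

Let $x(h)$ be the mixed action of $\pi$ after a history $h$ ending in state $s(h)$. At each stage let P2 use, with equal probabilities, $g^u_{s(h)}$ or a best reply to $x(h)$ in $Q^u_{s(h)}$. By (2) and (9),
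$$\sum_h\mathbb P(h)\,\|x(h)-f^u_{s(h)}\|\le C\ell_u(\pi),\tag{10}$$
where the sum is over histories within the cycle.

Consider the histories $h$, one for each initial action, that follow $w$ and the replies $b_s$ up to the state $s_t$. Let $\rho(h)$ be the product of P1's action probabilities along $h$. The transitions and P2's replies have probabilities bounded below, so $\mathbb P(h)\ge c^t\rho(h)$. If $w^-$ denotes $w$ without its last pair, then
$$[\pi](w)-[\pi](w^-)f^u_{s_t}(a_t)=\sum_h\rho(h)\big(x(h)(a_t)-f^u_{s_t}(a_t)\big).$$
By (10), this is at most $Cc^{-t}\ell_u(\pi)$ in absolute value. Induction on $t$ completes the proof. ∎

**Theorem 13** *Let $T$ be nondegenerate. The following bounds hold for all small $\varepsilon$.*

*(i) If $\dim V=d\ge1$, then*
$$J_{\rm det}(\varepsilon)\ge c\varepsilon^{-d},\qquad J_{\rm stat}(\varepsilon)\ge c\varepsilon^{-d/2},\qquad J(\varepsilon)\ge c\log^d(1/\varepsilon).$$

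*(ii) If $V$ is finite and $T$ is not sharp, then $J(\varepsilon)\ge c\log^*(1/\varepsilon)$.*

**Proof** Let $\pi_1,\ldots,\pi_J$ be a library that approaches $T^\varepsilon$.

*Part (i).* Finitely many caps cover the tight directions. For one of them, the corresponding part of $V$ has dimension $d$. By (S1), there are $d$ coordinates $z_i=f^u_{s_i}(a_i)$ whose values cover a box $Z$ as $u$ ranges over the tight directions in that cap.

Represent each monomial $z^\alpha$ by a word $w_\alpha$, and put $c_{j\alpha}=[\pi_j](w_\alpha)$. By Proposition 3 and Lemma 12, every $z\in Z$ has a mixture $\lambda(z)$ such that
$$\Big|z^\alpha-\sum_j\lambda_j(z)c_{j\alpha}\Big|\le K^{|\alpha|}\Lambda\varepsilon\qquad\text{for all }\alpha .\tag{11}$$

Under deterministic selection, $\lambda(z)$ is a point mass. The monomials of degree one then show that $J$ balls of radius $C\varepsilon$ cover $Z$. This gives the first bound.

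If the members are stationary, then $c_{j\alpha}=(z^j)^\alpha$ for certain points $z^j$. The monomials of degrees one and two give $\sum_j\lambda_j(z)\|z^j-z\|^2\le C\varepsilon$. Hence $J$ balls of radius $C\sqrt\varepsilon$ cover $Z$. This gives the second bound.

For the third, suppose that $J<(L+1)^d$. There is then a vector $(\theta_\alpha)$, indexed by $\{0,\ldots,L\}^d$, with $\sum_\alpha|\theta_\alpha|=1$ and $\sum_\alpha c_{j\alpha}\theta_\alpha=0$ for every $j$. By (11),
$$\sup_{z\in Z}\Big|\sum_\alpha\theta_\alpha z^\alpha\Big|\le K^{dL}\Lambda\varepsilon .$$
Let $b$ be the shortest side length of $Z\subset[0,1]^d$. Lagrange interpolation at $L+1$ equally spaced points in each variable bounds $\sum_\alpha|\theta_\alpha|$ by $(4e/b)^{dL}$ times this supremum. Thus $1\le(4eK/b)^{dL}\Lambda\varepsilon$. This fails for $L=\lfloor c\log(1/\varepsilon)\rfloor$, which proves the bound.

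*Part (ii).* Since $T$ is not sharp, there is a sequence in $\mathcal O$ along which $\operatorname{dist}(f',V)>0$ and $\gamma(u)/\operatorname{dist}(f',V)\to0$. Pass to a subsequence on which $u$ converges to a tight direction $u_0$. We may also assume that $\|f'-(f^{u_0})'\|$ is always attained at the same coordinate $(s,a)$, with the same sign $\pm$.

Put $p_0=f_s^{u_0}(a)$ and
$$\omega(\delta)=\min\{\gamma(u):u\in\Omega,\ f^u_s(a)=p_0\pm\delta\}.$$
Since $\Omega$ is connected, $\omega$ is defined for all small $\delta\ge0$. It is semialgebraic, $\omega(0)=0$, and $\liminf_{\delta\downarrow0}\omega(\delta)/\delta=0$. By (S3), there is $\beta\in(0,1]$ with $\omega(\delta)\le\delta^{1+\beta}$ for small $\delta$.

Present $\pi_j$ with the states $s^*,s,s,\ldots$ and the fixed replies of P2. Let $\mu_j$ be the law of the bits $\mathbf 1\{a_t=a\}$, $t\ge1$. Let $B_\delta$ be the law of independent bits of bias $p_0\pm\delta$. Proposition 3 and Lemma 12 provide mixtures $\mu^\delta$ of the $\mu_j$ such that
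$$|\mu^\delta(E)-B_\delta(E)|\le(|\mathcal A|K)^n\Lambda(\varepsilon+\delta^{1+\beta})$$
for every event $E$ determined by the first $n$ bits.

Let $D(E)$ be the derivative of $B_\delta(E)$ at $\delta=0$. The second derivative is at most $2n^2$ in absolute value. Hence there is a constant $K_1\ge1$ such that, whenever $\varepsilon\le\delta^2$,
$$\Big|\frac{\mu^\delta(E)-\mu^0(E)}{\delta}-D(E)\Big|\le K_1^n\delta^\beta .\tag{12}$$

There are events $E_n$, determined by the first $n$ bits, with $|D(E_n)|\ge c\sqrt n$. If $p_0\in\{0,1\}$, take the event that all $n$ bits equal $p_0$. Otherwise take $E_n=\{S_n\ge np_0\}$, where $S_n$ is the sum of the bits. Then $|D(E_n)|=\mathbb E(S_n-np_0)^+/(p_0(1-p_0))$, and the central limit theorem gives the bound.

The difference quotient in (12) never exceeds $1/\delta$ in absolute value. It therefore follows the derivative on short horizons but cannot do so on long ones. We use this to exhibit many linearly independent quotients. Fix a large integer $n_1$, and define
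$$\delta_r=(2K_1)^{-n_r/\beta},\qquad n_{r+1}=\lceil\delta_r^{-4}\rceil .$$
Let $R$ be the last index with $\delta_R^2\ge\varepsilon$. Since $n_{r+1}\le e^{Cn_r}$, we have $R\ge c\log^*(1/\varepsilon)$. Form the $R\times R$ matrix
$$M_{ri}=\frac{\mu^{\delta_r}(E_{n_i})-\mu^0(E_{n_i})}{\delta_r\,D(E_{n_i})}.$$
Its rows are linear combinations of the $J$ vectors $(\mu_j(E_{n_i})/D(E_{n_i}))_i$. Hence its rank is at most $J$.

For $i\le r$, Equation (12) gives $|M_{ri}-1|\le2^{-n_r}$. For $i>r$,
$$|M_{ri}|\le\frac{C}{\delta_r\sqrt{n_i}}\le Cn_i^{-1/4}.$$
The sum of all these errors is at most $\sum_rr(2^{-n_r}+Cn_r^{-1/4})$, which is less than $\frac12$ if $n_1$ is large. Thus $M$ is at distance less than $\frac12$, in operator norm, from the lower triangular matrix of ones. The inverse of that matrix has norm at most $2$. It follows that $M$ is invertible, and so $J\ge R$. ∎

Theorems 10 and 13 together give the classification.

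**Theorem 14** *Let $T$ be a compact, convex, semialgebraic and approachable target that is nondegenerate. As $\varepsilon\to0$,*
$$J(\varepsilon)=\begin{cases}\Theta(1)&\text{if $T$ is sharp},\\ \Theta(\log^*(1/\varepsilon))&\text{if $V$ is finite and $T$ is not sharp},\\ \Theta(\log^d(1/\varepsilon))&\text{if }\dim V=d\ge1 .\end{cases}$$
*A finite library approaches $T$ itself if and only if $T$ is sharp.*

Here $d\le k-1$, because nondegeneracy makes $V$ a semialgebraic image of the set of tight directions.

## 8. Learning the Mixing Weights

The weights used above depend on the model. We now show that an agent who is given the library need not know them. The algorithm in Figure 2 modifies the SPRL algorithm of Mannor and Shimkin (2004). It draws a new arm in every cycle, and this lets it compete with mixtures as well as with members.

> Input: a target $T$, a library of $J$ policies, precisions $\varepsilon,\varepsilon'$, a block length $N$, and a clipping level $H$.
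>
> 1. At $s^*$, let $x$ be the current average reward (initially $0$).
> 2. If $x\in T^{\varepsilon+\varepsilon'}$, use any member for $N$ cycles.
> 3. Otherwise run a fresh copy of Exp3 (Auer et al., 2002) for $N$ cycles, with the members as arms. The payoff of a cycle is $\sum_t(u_x\cdot(m_t-C_x)+\varepsilon)$, clipped to $[-H,H]$.
> 4. Return to step 1.

Figure 2: Learning to mix a library.

**Proposition 15** *Let $T$ satisfy (3), and let the library satisfy (4) with $\varepsilon\le1$. For every $\varepsilon'>0$ there are $H$ and $N$, depending only on $\varepsilon'$, $J$ and $\Lambda$, for which the algorithm approaches $T^{\varepsilon+\varepsilon'}$.*

**Proof** Since $T$ is approachable, it meets the unit ball, so $\|C_x\|\le3$. A cycle payoff is therefore at most $5\tau$ in absolute value. Clipping changes its expectation by at most $25\Lambda/H$.

For each cycle, define the payoffs of all arms by simulating each member against P2's continuation policy. By (4), a fixed mixture of the unclipped payoffs has nonnegative conditional expectation in every cycle of the block. The expected regret of Exp3 against each fixed arm is at most $2H\sqrt{2NJ\log J}$, also for adaptively chosen payoffs (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). The expected unclipped payoff of the block is thus at least
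$$-50\Lambda N/H-2H\sqrt{2NJ\log J}.$$
Choosing first $H$ and then $N$ large makes this at least $-\varepsilon'N$.

A block has at least $N$ stages, so it satisfies the inequality of Theorem 2 for $T^{\varepsilon+\varepsilon'}$. Apply that theorem to the game whose state also records the number of completed cycles modulo $N$. ∎

## 9. Examples

One game displays all the orders found above. It has two states, and the next state is uniform regardless of the actions. In both states P2 chooses a symbol $b\in\{1,\ldots,k\}$, and P1 makes a guess $a$. The reward is
$$m(a,b)=k^{-1/2}\big(\mathbf 1\{a=b\}\,(1,\ldots,1)-e_b\big).$$
Coordinate $i$ compares P1's success with that of the constant guess $i$.

Suppose that all coordinates of $u$ are positive. Then $f^u=u/\sum_iu_i$ for P1 and the uniform distribution for P2 both equalize the projected payoff at zero. Hence $v(u)=0$. The matrices $Q^u_s$ are nondegenerate: the supports are full, and the equalizing equations have a unique solution.

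### 9.1 Conical Targets

Fix $0\le d\le k-1$. Let $\mathcal C$ be a polyhedral cone of dimension $d+1$ whose nonzero vectors have positive coordinates, and put
$$T_d=\{y:\|y\|\le2,\ u\cdot y\ge0\text{ for all }u\in\mathcal C\}.$$
By conic duality, $\min_{y\in T_d}u\cdot y=-2\operatorname{dist}(u,\mathcal C)$. Since $v$ is 1-Lipschitz and vanishes on $\mathcal C$, we have $\gamma(u)\ge\operatorname{dist}(u,\mathcal C)$, with $\gamma=0$ on $\mathcal C$. Thus $T_d$ is approachable and nondegenerate, and $\dim V=d$.

For $d\ge1$, Theorem 14 gives $J(\varepsilon)=\Theta(\log^d(1/\varepsilon))$. For $d=0$, the slack grows linearly away from the single tight direction, and $f^u$ is Lipschitz near that direction. So $T_0$ is sharp.

Taking $d=k-1$ in Theorem 13, and recalling Proposition 5 and Theorem 7, we obtain the worst-case orders.

**Theorem 16** *For every game satisfying Assumption 1 and every closed target satisfying (3),*
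$$J_{\rm det}(\varepsilon)=O(\varepsilon^{-(k-1)}),\qquad J_{\rm stat}(\varepsilon)=O(\varepsilon^{-(k-1)/2}),\qquad J(\varepsilon)=O(\log^{k-1}(1/\varepsilon)).$$
*For every $k\ge2$, all three orders are attained by one convex target in one two-state game.*

### 9.2 A Ball

Let $u_0=k^{-1/2}(1,\ldots,1)$, and let $T$ be the ball of radius $3k$ centered at $3ku_0$. Then
$$\gamma(u)=v(u)+\tfrac{3k}{2}\|u-u_0\|^2 .$$
Outside the open positive orthant we have $\|u-u_0\|^2\ge1/k$ and $v(u)\ge-1$, so $\gamma(u)\ge\frac12$. Inside it, $v=0$. Hence $T$ is approachable and nondegenerate, and $u_0$ is its only tight direction.

Near $u_0$ the slack is quadratic, whereas $f^u$ moves at a linear rate. The ball is therefore not sharp. No finite library approaches it, and
$$J(\varepsilon)=\Theta(\log^*(1/\varepsilon)).$$

## 10. Conclusion

We have determined how many policies are needed to steer an average reward vector to a target when the policy is changed only at returns to a reference state. Randomizing the selection halves the exponent of the grid construction. Allowing the selected policies to have memory reduces the size to a power of $\log(1/\varepsilon)$. For a nondegenerate convex semialgebraic target, that power is the dimension of the critical set, and dimension zero splits into a bounded case and an iterated-logarithm case.

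Three questions remain. First, for degenerate or nonconvex targets we prove only upper bounds, and other orders may occur. Second, our constants depend on the game, and those coming from resolution of singularities are not explicit. Third, the memory of an urn policy grows with the precision. It would be useful to know the best library size when each member is an automaton with a prescribed number of states.
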